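\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Rates for Streaming One-Class SVM\\ with Lifelong Online Learning Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many normal datapoints a single-pass outlier detector needs in order to have Type I
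error at most $\lambda$ and a margin within a factor $1-\eps$ of the population solution's. For their
SGD-based One-Class SVM variant SONAR, Suk and Kpotufe showed that
$\tilde O((\eps\lambda)^{-2}\log(1/\delta))$ points suffice at confidence $1-\delta$. We obtain the
same guarantee from $O((\eps\lambda)^{-1}\log(1/\delta))$ points, under the same assumption and with
the same $O(d)$ memory and update time. It is enough to run SONAR at level $9\lambda/8$ and average
its iterates; the final iterate loses only logarithmic factors. For non-stationary data, we give a
calibrated ensemble which attains this rate after every unknown changepoint, up to an additive
$\lambda^{-1}\log\log T$, and which tolerates gradual drift. The factor $(\eps\lambda)^{-1}$ is
minimax optimal. Its product with $\log(1/\delta)$ is nearly optimal for a computational reason:
unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time learner lowers the coefficient of
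$\log(1/\delta)$ to $(\eps^{1-\eta}\lambda)^{-1}$ for any $\eta>0$, although an inefficient learner
lowers it to $O(\lambda^{-1})$.
\end{abstract}

\section{Introduction}

We consider outlier detection on a stream which can be read only once, as happens when a small
networked device monitors its own traffic. The learner sees only normal data. In the Neyman--Pearson
tradition, it must keep the false alarm probability (Type I error) below a level $\lambda$ while
rejecting as large a region as it can. For the One-Class Support Vector Machine (OCSVM) of
\citet{scholkopf01}, the size of this region is measured by the margin of a hyperplane, which serves as
a proxy for the Type II error.

\citet{suk25} introduced SONAR, which runs stochastic gradient descent (SGD) on a strongly convex
variant of the OCSVM objective. They proved that, after $\tilde O((\eps\lambda)^{-2})$ steps, it has
Type I error below $\lambda$ and a $1-\eps$ fraction of the margin $r_\lambda$ of the population
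minimizer. Their adaptive guarantee for changing environments needs stationary phases of the same
length. As both $\eps$ and $\lambda$ are meant to be small, and the cost is paid again after each
change, it matters whether the square is necessary.

The square has two causes. First, a generic SGD bound ignores that only about $\lambda T$ of $T$ steps
raise an alarm. Second, errors and margins are controlled through the \emph{distance} to the
population minimizer, which decays like $T^{-1/2}$, whereas the objective gap decays like $T^{-1}$.
The second cause is the less obvious one to remove, because the minimizer does not maximize the margin,
and so a nearby point can lose margin to first order in the distance.

We remove it by spending Type I error which SONAR leaves unused. The population minimizer at level
$\lambda$ turns out to have Type I error at most $4\lambda/5$, so we can afford to solve the problem at
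level $9\lambda/8$. Every near-minimizer of that problem has margin at least $r_\lambda$, up to a loss
\emph{linear} in its objective gap.

\subsection{Contributions}

\begin{enumerate}[(a)]
\item We show that an objective gap of order $\eps\lambda^2$ at level $9\lambda/8$ implies both the
Type I and the margin guarantee at level $\lambda$ (Proposition~\ref{prop:gap}). The distance-based
argument needs a gap of order $\eps^2\lambda^2$.
\item We prove that averaged SONAR has objective gap $O(\lambda\log(1/\delta)/T)$. With (a), this gives
our main result, the sample size $O((\eps\lambda)^{-1}\log(1/\delta))$, along with a version for the
final iterate (Theorem~\ref{thm:main}).
\item We give a procedure with this rate after every changepoint. It does not take $\eps$ as input,
regains Type I control after $\tilde O(\lambda^{-1})$ steps, and has an explicit guarantee under drift
(Theorem~\ref{thm:adapt}).
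\item We show that $\Omega((\eps\lambda)^{-1})$ points are necessary (Proposition~\ref{prop:lb}), and
that a polynomially better coefficient of $\log(1/\delta)$ is NP-hard to attain
(Theorem~\ref{thm:hard}).
\end{enumerate}

\section{Related Works}

\paragraph*{Works on OCSVM.}
The objective, the update rule and the form of the guarantees studied here are all due to
\citet{suk25}. We know of no later improvement of their rates. For the weaker goal of matching the
\emph{hard} margin $r^*$ of the support, a sample size of $\tilde O((\eps\lambda)^{-1})$ can be derived
from Gilbert's algorithm \citep{gilbert66,gartner09} and online-to-batch conversion
\citep{littlestone89}, and we do not regard that rate as new. However, $r^*$ can be determined by
arbitrarily rare points, and can be smaller than $r_\lambda$ by a constant. Bi-criteria algorithms for
enclosing balls and OCSVM with outliers \citep{badoiu02,ding23} pursue the stronger goal of matching
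the best classifier which discards a given fraction of the data, in time exponential in $1/\eps$.
Finding that best classifier is NP-hard \citep{ding20}. This does not imply our hardness result, since
$r_\lambda$ comes from a convex program.

\paragraph*{Works on SGD.}
We use the weighted averaging of \citet{lacoste12}, which \citet{harvey19b} analyzed in high
probability. Their theorem, used in place of the last-iterate bound of \citet{harvey19a}, removes a
factor $\log T$ from the rate of \citet{suk25} but leaves $(\eps\lambda)^{-2}$. Soft-margin objectives
are a form of conditional value-at-risk \citep{takeda08}, for which \citet{levy20} obtain objective
error $\eps$ from $O(\lambda^{-1}\eps^{-2})$ gradients. Our concentration argument is an induction up
to an exit time, a device also used by \citet{gorbunov20}. For the final iterate we compare against
earlier iterates as in \citet{shamir13}, over halving windows as in \citet{jain19}.

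\paragraph*{Error Control in Changing Environments.}
Ensembles over dyadic time scales are standard \citep{hazan07,daniely15} and underlie the SONARC
procedure of \citet{suk25}. Choosing a threshold as a held-out order statistic is standard in
Neyman--Pearson classification \citep{tong18}. In online conformal prediction, \citet{liang26} study
training-conditional coverage under changepoints and drift, and \citet{srinivas25} studies the length of
prediction intervals.

\paragraph*{Computational Lower Bounds.}
Our reduction starts from the hardness of agnostic learning proved by \citet{feldman12}.
\citet{blanc25} derive tradeoffs between time and samples from NP-hardness in PAC learning. Our
tradeoff concerns the dependence on the confidence parameter.

\section{Setup and Background on SONAR}

\subsection{Preliminaries}

Data lie on the unit sphere $\mathbb S^{d-1}$, for instance after a Random Fourier Feature embedding,
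and $\|\cdot\|$ is the Euclidean norm. Throughout, $\lambda,\eps\in(0,1]$ and $\delta\in(0,1)$, and $C$
denotes a sufficiently large absolute constant. We write $\TV(P,Q):=\sup_B|P(B)-Q(B)|$.

\begin{defn}[Type I Error and Margin]
A classifier $\theta=(w,\rho)\in\mathbb R^d\times\mathbb R$ rejects $x$ if $\ip wx<\rho$. Its Type I
error under $P$ is $\err_P(\theta):=P(\ip wX<\rho)$. For $w\ne0$, its margin is
$r(\theta):=\rho/\|w\|$.
\end{defn}

We omit $P$ from the notation when it is clear. Our only assumption on it is that of \citet{suk25}.

\begin{assumption}\label{ass}
The hard margin $r^*:=\max_{\|v\|=1}\min_{x\in\mathrm{supp}(P)}\ip vx$ is at least $1/2$.
\end{assumption}

\subsection{Background on SONAR}

\paragraph*{The Objective.}
The SONAR objective at level $\nu>0$ is the $1$-strongly convex function
\begin{equation}\label{eq:obj}
F_\nu(\theta):=\tfrac12\|\theta\|^2-\nu\rho+\E_{X\sim P}\big[(\rho-\ip wX)_+\big].
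\end{equation}
Let $\theta_\nu=(w_\nu,\rho_\nu)$ be its minimizer, $r_\nu:=r(\theta_\nu)$, and
$\Delta_\nu(\theta):=F_\nu(\theta)-F_\nu(\theta_\nu)$. Greek subscripts always refer to population
minimizers and Latin subscripts to iterates. Algorithm~\ref{alg:sonar} is SONAR with step size $1/t$,
together with a weighted average which can be kept as a running sum.

\begin{algorithm}[h]
\caption{SONAR \citep{suk25}, with weighted averaging}\label{alg:sonar}
\textbf{Input}: level $\nu$, arbitrary initializer $\theta_0$.\\
\For{$t=1,\ldots,T$}{
$Z_t\leftarrow\mathbf 1\{\ip{w_{t-1}}{X_t}\le\rho_{t-1}\}$ and $Y_t\leftarrow(Z_tX_t,\ \nu-Z_t)$.\\
$\theta_t\leftarrow\theta_{t-1}-(\theta_{t-1}-Y_t)/t$.
}
\textbf{Output}: $\theta_T$ and $\bar\theta_T:=\binom T2^{-1}\sum_{t=1}^{T-1}t\,\theta_t$.
\end{algorithm}

\paragraph*{The Known Guarantee.}
\citet[Corollary 7 and Theorem 8]{suk25} take $\nu=\lambda$ and i.i.d.\ data. They show that if
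$T/\log T\ge C(\eps\lambda)^{-2}\log(1/\delta)$, then with probability $1-\delta$ the final iterate
$\theta=(w,\rho)$ satisfies
\begin{equation}\label{eq:goal}
\err\big(w,(1-\eps)\rho\big)<\lambda\qquad\text{and}\qquad r(\theta)\ge(1-\eps)\,r_\lambda .
\end{equation}
It is convenient to also have a criterion which involves a single threshold.

\begin{defn}[Good Classifier]
A classifier $\theta$ is \textbf{$\eps$-good} for $P$ if $\err_P(\theta)\le\lambda$ and
$r(\theta)\ge(1-\eps)\,r_\lambda(P)$.
\end{defn}

If \eqref{eq:goal} holds, then $(w,(1-\eps)\rho)$ is $2\eps$-good.

\section{A Fast Rate for Online Outlier Detection}

We begin with two deterministic facts about \eqref{eq:obj}. All proofs are deferred to
Appendix~\ref{app:proofs}. The first fact is that the minimizer uses only part of its Type I budget.

\begin{prop}[Slack in the Type I Error]\label{prop:pop}
Under Assumption~\ref{ass}, for every $0<\nu\le9/8$,
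\[
\nu/\sqrt5\le\|\theta_\nu\|\le\nu,\qquad \nu/5\le\rho_\nu\le\|w_\nu\|,\qquad r^*\le r_\nu\le1,\qquad
\err(\theta_\nu)\le4\nu/5 .
\]
\end{prop}

The bounds on $r_\nu$ are due to \citet{suk25}, who also showed $\err(\theta_\nu)<\nu$. We next convert
the slack into guarantees which are linear in the objective gap.

\begin{prop}[From Objective Gap to Type I Error and Margin]\label{prop:gap}
Let Assumption~\ref{ass} hold, $\nu=9\lambda/8$ and $0<\gamma\le10^{-4}$. Suppose
$\Delta_\nu(\theta')\le\gamma\nu^2$, and let $\theta=(w,\rho)$ satisfy $\|\theta-\theta'\|\le\gamma\nu$.
Then
\[
\min\{\rho,\|w\|\}\ge0.18\,\nu,\qquad \err(w,\rho-102\gamma\nu)\le0.94\,\lambda,\qquad
r(\theta)\ge r_\lambda-150\gamma .
\]
In particular, if $\gamma=\eps/10^4$, then $\theta$ satisfies \eqref{eq:goal}.
\end{prop}

\subsection{Solving the Objective with SGD}

It remains to bound the gap. The next lemma gains a factor $\nu$ over the generic bound for strongly
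convex SGD. We allow non-identically distributed data for later use. Set $K:=4\cdot10^5$.

\begin{lemma}[SGD Convergence at the Scale of the Alarm Rate]\label{lem:sgd}
Let $X_t\sim P_t$ be independent, and define $F_\nu$ by a distribution $P$ satisfying
Assumption~\ref{ass}, with $0<\nu\le9/8$. Let $\ell:=\log(e/\delta)+\sum_{t=1}^T\TV(P_t,P)$ and suppose
$T\ge\max\{2,\ell/\nu\}$. Then, with probability at least $1-\delta$,
\[
\max\big\{\Delta_\nu(\bar\theta_T),\ \|\theta_T-\theta_\nu\|^2\big\}\le\frac{K\nu\ell}{T}.
\]
\end{lemma}

The conditional probability of an alarm can equal $1$ at some iterates, so there is no $O(\nu)$ bound on
the second moment of each gradient. The proof uses instead that the coordinate $\rho_t$ counts the
alarms. As long as the iterates stay near $\theta_\nu$ there have been few alarms, and as long as there
have been few alarms the iterates stay near $\theta_\nu$.

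We can now state our main result.

\begin{thm}[Fast Rate for Type I Error and Margin]\label{thm:main}
Let $X_1,\ldots,X_T$ be i.i.d.\ from a distribution satisfying Assumption~\ref{ass}, and run
Algorithm~\ref{alg:sonar} with $\nu=9\lambda/8$.
\begin{enumerate}[(a)]
\item The average $\bar\theta_T$ satisfies \eqref{eq:goal} with probability at least $1-\delta$ if
\[
T\ge\frac{C\log(e/\delta)}{\eps\lambda}.
\]
\item The final iterate $\theta_T$ satisfies \eqref{eq:goal} with probability at least $1-\delta$ if
\[
T\ge\frac{C}{\eps\lambda}\cdot\min\Big\{\log(eT/\delta)\log(e+\lambda T),\ \frac{\log(e/\delta)}{\eps}\Big\}.
\]
\end{enumerate}
\end{thm}

\paragraph*{Comparing with Known Guarantees for SONAR.}
The assumption, the conclusion \eqref{eq:goal}, and the $O(d)$ memory and time per step are those of
\citet{suk25}, while $(\eps\lambda)^{-2}$ has become $(\eps\lambda)^{-1}$. The algorithm depends on
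neither $\eps$ nor $\delta$. The theorem also says something about the original choice $\nu=\lambda$.
Applying it with $8\lambda/9$ in place of $\lambda$ shows that unmodified SONAR attains the Type I bound
in \eqref{eq:goal}, and margin at least $(1-\eps)r_{8\lambda/9}\ge(1-\eps)r^*$, at the faster rate.

\section{Adaptive Guarantees under Changepoints and Drift}

Now let $X_t\sim P_t$ be independent, where $P_1,\ldots,P_T$ are unknown distributions on the sphere.
Like SONARC, our procedure runs base algorithms which restart at dyadic frequencies. Unlike SONARC, it
does not test for a change. It takes only a direction from each base, sets a threshold for that direction
on the most recent data, and deploys the candidate with the largest margin. A stale direction is then
harmless, because its threshold is fresh. Let
\[
J:=1+\lfloor\log_2T\rfloor,\qquad m:=\lceil10^4\lambda^{-1}\log(4J/\delta)\rceil,\qquad
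\kappa:=\lceil0.97\lambda m\rceil .
\]

\begin{algorithm}[h]
\caption{SONAR with Quantile Calibration (SONAR-Q)}\label{alg:q}
\textbf{Input}: horizon $T$, level $\lambda$, confidence $\delta$.\\
For $0\le j<J$, base $j$ runs Algorithm~\ref{alg:sonar} with $\nu=9\lambda/8$ afresh on consecutive
epochs of $2^jm$ steps.\\
\For{each consecutive block of $m$ steps}{
At the start of the block, for each base $j$ which has completed an epoch, let $(w,\rho)$ be its latest
averaged output and set $v_j:=w/\|w\|$ (any unit vector if $w=0$).\\
Let $q_j$ be the $\kappa$-th smallest of the scores $\ip{v_j}{X_s}$ in the block.\\
During the next block, classify with the pair $(v_j,q_j)$ which has the largest $q_j$.
}
\end{algorithm}

For $t>2m$, let $\hat\theta_t$ be the classifier used at step $t$; it depends only on
$X_1,\ldots,X_{t-1}$. We measure non-stationarity over the last $n$ steps by
\[
V_t(n):=\sum_{s=t-n}^{t-1}\TV(P_s,P_t).
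\]

\begin{thm}[Adapting to the Best Window]\label{thm:adapt}
Fix a step $2m<t\le T$ with $V_t(2m)\le\lambda m/100$. With probability at least $1-\delta$, we have
$\err_{P_t}(\hat\theta_t)\le\lambda$ and, if $P_t$ satisfies Assumption~\ref{ass}, also
\[
r(\hat\theta_t)\ge r_\lambda(P_t)-C\cdot\frac{\log(e/\delta)+V_t(n)}{\lambda n}
\qquad\text{for all }4m\le n<t .
\]
\end{thm}

Within a stationary phase $V_t(n)=0$. Since $r_\lambda\ge1/2$, we immediately get the following.

\begin{cor}[Recovery after Every Changepoint]\label{cor:phase}
Suppose $P_{t-n}=\cdots=P_t$ satisfies Assumption~\ref{ass}, where
\[
n\ge\frac C\lambda\Big(\frac{\log(e/\delta)}{\eps}+\log J\Big).
\]
Then $\hat\theta_t$ is $\eps$-good for $P_t$ with probability at least $1-\delta$, whatever the earlier
distributions were.
\end{cor}

\paragraph*{Comparing with Known Guarantees for SONARC.}
Theorem 11 of \citet{suk25} requires all phases to have length
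$\tilde\Omega((\eps\lambda)^{-2}\log(1/\delta))$. It covers the second half of those phases in which no
restart occurs, and its margin benchmark is $r^*$. Corollary~\ref{cor:phase} has a quadratically shorter
waiting time, covers every step of every phase after that wait, and has the larger benchmark
$r_\lambda$. A union bound makes it simultaneous over a phase $\mathcal P$ with probability
$1-\delta|\mathcal P|$, which is the confidence in their theorem.

Theorem~\ref{thm:adapt} also applies when there are no stationary phases. Suppose
$\TV(P_s,P_{s+1})\le\sigma\le(4m)^{-2}$ for all $s$, so that $V_t(n)\le\sigma n^2$. Taking
$n=\lceil\sqrt{\log(e/\delta)/\sigma}\,\rceil$ gives a loss in margin of
$O(\sqrt{\sigma\log(e/\delta)}/\lambda)$ at each step $t>n$.

\paragraph*{Time and Space Complexity.}
Keeping the $\kappa=O(\log(4J/\delta))$ smallest scores of each base in a heap, SONAR-Q needs
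$O((d+\kappa)\log T)$ memory and $O((d+\log\kappa)\log T)$ time per step. Both are $O(d\log T)$ for
SONARC.

\section{Lower Bounds on the Sample Size}

In this section a learner may store all of its i.i.d.\ samples, and must output a classifier $(w,\rho)$
with $w\ne0$. We first check that the dependence on $\eps$ and $\lambda$ in Theorem~\ref{thm:main}(a)
is optimal, by the classical unseen-points argument of \citet{ehrenfeucht89}.

\begin{prop}[Minimax Lower Bound]\label{prop:lb}
Let $\lambda\le1/4$, $\eps\le1/6$ and $d\ge1+1/(2\eps)$. For every learner which uses at most
$(128\,\eps\lambda)^{-1}$ samples, there is a distribution satisfying Assumption~\ref{ass} for which,
with probability at least $3/8$, its output is not $\eps$-good.
\end{prop}

This also lower bounds the waiting time in Corollary~\ref{cor:phase}, as the data before a changepoint
need not carry any information about the new phase.

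It remains to ask whether $\log(1/\delta)$ must \emph{multiply} $1/\eps$. Statistically it need not. By
the relative deviation bounds of \citet{li01}, with
$O(\lambda^{-1}(d\log(e/\lambda)+\log(1/\delta)))$ samples and with probability $1-\delta$, every
halfspace of mass $p$ has empirical mass within $0.05\max\{p,\lambda\}$ of $p$. Consider the
largest-margin classifier with empirical Type I error at most $0.9\lambda$. Its true error is at most
$\lambda$, and its margin is at least $r_\lambda$ because $\theta_\lambda$ is a candidate by
Proposition~\ref{prop:pop}. Our last result shows that no efficient learner can imitate this one.

\begin{thm}[Hardness of a Better Confidence Term]\label{thm:hard}
Fix constants $\eta\in(0,1)$ and $B\ge1$. Let $\lambda=\lambda(\eps)\in(0,1/4]$ be rational and
computable in time $\mathrm{poly}(1/\eps)$, with $1/\lambda\le\mathrm{poly}(1/\eps)$; a constant
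$\lambda$ is allowed. Suppose a randomized learner, given $d,\eps,\delta$, draws at most
\begin{equation}\label{eq:budget}
n=\frac{d^B\log(1/\delta)}{\eps^{1-\eta}\,\lambda}+\frac{(d/\eps)^B}{\lambda}
\end{equation}
samples and runs in time polynomial in $d$, $1/\eps$, $\log(1/\delta)$ and the bit length of its input.
Suppose its output is $\eps$-good with probability at least $1-\delta$ for every distribution on finitely
many rational points which satisfies Assumption~\ref{ass}. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{thm}

The proof encodes an NP-hard instance in a distribution $P_0$. A perturbation of $P_0$ with
Kullback--Leibler divergence $O(d^3\eps\lambda)$ then moves the minimizer of the convex objective
\eqref{eq:obj} onto the unknown solution of the instance. We cannot sample from the perturbed
distribution. However, a learner which is very reliable on it must often succeed when it is fed $P_0$
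instead.

\section{Conclusion/Discussion}

Raising SONAR's level by a constant factor and averaging its iterates reduces its sample size guarantee
to $O((\eps\lambda)^{-1}\log(1/\delta))$, and calibrating on recent data carries this rate over to
non-stationary streams. Among dimension-free bounds, the rate is optimal at constant confidence. For
polynomial-time learners which output a hyperplane, its coefficient of $\log(1/\delta)$ is optimal up
to a factor $\eps^{-\eta}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Our constants are large and have not been optimized, and we make no empirical claims. The reduction in
Theorem~\ref{thm:hard} uses exponentially small $\delta$, which leaves the best tradeoff for moderate
$\delta$ open. We also do not know whether the logarithms in Theorem~\ref{thm:main}(b) are needed.

\appendix
\section{Proofs of Theoretical Results}\label{app:proofs}

\subsection{Proof of the Slack in the Type I Error (Proposition~\ref{prop:pop})}\label{app:pop}

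Following \citet{suk25}, we first minimize along rays. For $\theta\ne0$, define the scale-invariant
quantities
\[
S(\theta):=\frac{\rho}{\|\theta\|},\qquad
A_\nu(\theta):=\frac{\nu\rho-\E(\rho-\ip wX)_+}{\|\theta\|}\le\nu S(\theta)\le\nu,
\]
and let $A_\nu^*:=\max_{\theta\ne0}A_\nu(\theta)$. The hard-margin classifier has zero hinge loss, so
\[
A_\nu^*\ge\frac{\nu r^*}{\sqrt{1+(r^*)^2}}\ge\frac{\nu}{\sqrt5}.
\]
Since $F_\nu(\theta)=\frac12\|\theta\|^2-\|\theta\|A_\nu(\theta)$, we have
\begin{equation}\label{eq:radial}
A_\nu(\theta_\nu)=\|\theta_\nu\|=A_\nu^*,\qquad F_\nu(\theta_\nu)=-\tfrac12(A_\nu^*)^2,\qquad
F_\nu(\theta)\ge-\tfrac12A_\nu(\theta)^2 .
\end{equation}
This gives the bounds on $\|\theta_\nu\|$. It also gives
$S(\theta_\nu)\ge A^*_\nu/\nu\ge r^*/\sqrt{1+(r^*)^2}\ge1/\sqrt5$, and hence
$\rho_\nu=S(\theta_\nu)\|\theta_\nu\|\ge\nu/5$.

Next, take any $\theta=(w,\rho)$ and $b>0$. Lowering $\rho$ by $b$ never increases the hinge loss, and
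decreases it by $b$ wherever $\ip wx<\rho-b$. Therefore
\[
-\Delta_\nu(\theta)\le F_\nu(w,\rho-b)-F_\nu(w,\rho)\le-\rho b+\tfrac12b^2+\nu b-b\cdot\err(w,\rho-b),
\]
which rearranges to
\begin{equation}\label{eq:type1}
\err(w,\rho-b)\le\nu-\rho+\frac b2+\frac{\Delta_\nu(\theta)}{b}.
\end{equation}
Taking $\theta=\theta_\nu$ and $b\downarrow0$ yields $\err(\theta_\nu)\le\nu-\rho_\nu\le4\nu/5<1$. So
some unit vector is accepted, which forces $\rho_\nu\le\|w_\nu\|$, that is, $r_\nu\le1$. Finally
$S=r/\sqrt{1+r^2}$ is increasing in $r$, so our lower bound on $S(\theta_\nu)$ gives $r_\nu\ge r^*$. \qed

\subsection{Proof that a Small Gap Controls Type I Error and Margin (Proposition~\ref{prop:gap})}

By strong convexity, $\|\theta'-\theta_\nu\|\le\sqrt{2\gamma}\,\nu$. Hence both $\theta$ and
$\theta'=(w',\rho')$ lie in the ball of radius $0.015\nu$ around $\theta_\nu$. By
Proposition~\ref{prop:pop}, at every point of this ball the offset and the norm of the normal vector are
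at least $0.185\nu$. The gradient of $r$ there has norm at most $1.015\nu/(0.185\nu)^2\le30/\nu$.

\paragraph*{Type I Error.}
Applying \eqref{eq:type1} to $\theta'$ with $b=100\gamma\nu$ gives
\[
\err(w',\rho'-100\gamma\nu)\le0.815\nu+0.005\nu+0.01\nu=0.83\nu\le0.94\lambda .
\]
Any unit vector rejected by $(w,\rho-102\gamma\nu)$ is also rejected by $(w',\rho'-100\gamma\nu)$,
because $\|\theta-\theta'\|\le\gamma\nu$.

\paragraph*{Margin.}
By \eqref{eq:radial}, $F_\nu(\theta')\le-\frac12(A_\nu^*)^2+\gamma\nu^2<0$. Thus $A_\nu(\theta')>0$ and
$(A_\nu^*)^2-A_\nu(\theta')^2\le2\gamma\nu^2$, so that
\[
A_\nu^*-A_\nu(\theta')\le2\gamma\nu^2/A_\nu^*\le2\sqrt5\,\gamma\nu .
\]
We now use an approximate form of the usual exchange argument between two levels. We have
$A_\nu-A_\lambda=(\nu-\lambda)S$, and $\theta_\lambda$ maximizes $A_\lambda$. Hence
\[
(\nu-\lambda)\big(S(\theta_\lambda)-S(\theta')\big)
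=\big[A_\nu(\theta_\lambda)-A_\nu(\theta')\big]-\big[A_\lambda(\theta_\lambda)-A_\lambda(\theta')\big]
\le A_\nu^*-A_\nu(\theta').
\]
As $\nu-\lambda=\nu/9$, we get $S(\theta')\ge S(\theta_\lambda)-18\sqrt5\,\gamma$. Here $S(\theta')>0$,
and $S(\theta_\lambda)\le1/\sqrt2$ since $r_\lambda\le1$. The map $S\mapsto r=S/\sqrt{1-S^2}$ is
increasing, with slope at most $2\sqrt2$ on $[0,1/\sqrt2]$. It follows that
$r(\theta')\ge r_\lambda-114\gamma$, and so $r(\theta)\ge r(\theta')-30\gamma\ge r_\lambda-150\gamma$.

If $\gamma=\eps/10^4$, then $\eps\rho\ge102\gamma\nu$ and $150\gamma\le\eps/2\le\eps r_\lambda$, which
gives \eqref{eq:goal}. \qed

\subsection{Proof of the SGD Convergence Guarantee (Lemma~\ref{lem:sgd})}

Let $\Gamma(\theta):=\Delta_\nu(\theta)-\frac12\|\theta-\theta_\nu\|^2$. It is nonnegative by strong
convexity. It is also convex, being the expected hinge loss plus an affine function.

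Apply Lemma~\ref{lem:conf} from Appendix~\ref{app:aux} with $s=0$, $k=T$ and $\theta=\theta_\nu$, and
write $R=R_T$. Since $t\theta_t=\sum_{u\le t}Y_u$, we have $E_t=t(\theta_t-\theta_\nu)$. The hinge loss
of a classifier $\theta$ varies by at most $2\|\theta\|$ over the sphere, so replacing $P$ by $P_t$
changes $F_\nu(\theta)$ by at most $2\|\theta\|\TV(P_t,P)$. Moreover,
$(t-1)(\|\theta_{t-1}\|+\|\theta_\nu\|)\le\|E_{t-1}\|+2\nu T$. Lemma~\ref{lem:drift} therefore gives
\[
g_t\ge(t-1)\Gamma(\theta_{t-1})-2\,\TV(P_t,P)\big(\|E_{t-1}\|+2\nu T\big).
\]
Work on the event of Lemma~\ref{lem:conf}, which has probability at least $1-e^{-\ell}\ge1-\delta$. If
$\|E_u\|\le R$ for all $u<t$, then
\begin{equation}\label{eq:potential}
t^2\|\theta_t-\theta_\nu\|^2+2\sum_{u=1}^{t-1}u\,\Gamma(\theta_u)\le\frac{R^2}2+4\ell(R+2\nu T)\le R^2,
\end{equation}
where we used $\ell\le R/200$ and $\ell\nu T\le R^2/200^2$. As $\Gamma\ge0$, this implies
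$\|E_t\|\le R$. By induction, \eqref{eq:potential} holds for all $t\le T$.

In particular $\|\theta_T-\theta_\nu\|\le R/T$, and
$\|\bar\theta_T-\theta_\nu\|\le(T-1)R/\binom T2=2R/T$. By Jensen's inequality,
$\Gamma(\bar\theta_T)\le R^2/(T(T-1))\le2R^2/T^2$. Hence $\Delta_\nu(\bar\theta_T)\le4R^2/T^2$. Finally,
$\ell\le\nu T$ gives $R^2\le8\cdot10^4\,\ell\nu T=K\ell\nu T/5$. \qed

\subsection{Proof of the Fast Rate (Theorem~\ref{thm:main})}

Let $\gamma=\eps/10^4$. In (a), Lemma~\ref{lem:sgd} gives $\Delta_\nu(\bar\theta_T)\le\gamma\nu^2$, and
we apply Proposition~\ref{prop:gap} with $\theta=\theta'=\bar\theta_T$. If the minimum in (b) is attained
by its second term, then Lemma~\ref{lem:sgd} gives $\|\theta_T-\theta_\nu\|\le\gamma\nu$, and we take
$\theta=\theta_T$ and $\theta'=\theta_\nu$.

It remains to treat $T\ge C\ell\log(e+\lambda T)/(\eps\lambda)$, where now $\ell:=\log(eT/\delta)$. We
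will find an iterate which has a small gap and is very close to $\theta_T$. Write
$\Delta_t:=\Delta_\nu(\theta_t)$, and let $I$ be the set of integers in $[5T/6,T]$.

\paragraph*{The Good Event.}
We require \eqref{eq:potential} for all $t\le T$, with this value of $\ell$. For each
$s\in I\setminus\{T\}$, we also require the event of Lemma~\ref{lem:conf} with $k=T-s$ and
$\theta=\theta_s\mathbf 1\{\|\theta_s\|\le2\nu\}$. These events hold together with probability at least
$1-Te^{-\ell}\ge1-\delta$.

By \eqref{eq:potential}, every $s\in I$ has $\|\theta_s-\theta_\nu\|\le1.2R_T/T\le\nu$ when $C$ is large.
So each of the comparators above equals $\theta_s$. The set $I\setminus\{T\}$ has at least $T/7$
elements, so by \eqref{eq:potential} one of them has $\Gamma(\theta_s)\le4.2R_T^2/T^2$. Therefore
\begin{equation}\label{eq:start}
\min_{s\in I}\Delta_s\le(4.2+0.72)R_T^2/T^2\le K\nu\ell/T .
\end{equation}

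\paragraph*{Comparing with Earlier Iterates.}
Call $s\in I$ a \emph{record} if $\Delta_t\ge\Delta_s$ for all $s\le t\le T$. Let $s<T$ be a record and
$k=T-s\le s/5$. With comparator $\theta_s$ we have $E_t=t(\theta_t-\theta_s)$, and Lemma~\ref{lem:drift}
gives $g_{u+1}\ge u(\Delta_u-\Delta_s)-\|E_u\|^2/(2u)$. If $\|E_u\|\le R_k$ for $s\le u<t$, then
\[
\|E_t\|^2+2\sum_{u=s}^{t-1}u(\Delta_u-\Delta_s)\le\frac{R_k^2}{2}+\frac{kR_k^2}{s}\le R_k^2 .
\]
The summands are nonnegative because $s$ is a record. By induction the display holds at $t=T$, so
\begin{equation}\label{eq:record}
\|\theta_T-\theta_s\|\le R_k/T,\qquad \sum_{u=s}^{T-1}(\Delta_u-\Delta_s)\le R_k^2/T .
\end{equation}

\paragraph*{Halving the Window.}
Suppose $k>2\ell/\nu$. Then $k\ge2$ and $R_k^2\le6\cdot10^4\,\ell\nu k$. Of the last
$\lfloor k/2\rfloor\ge k/3$ terms of the sum in \eqref{eq:record}, one is at most
$3R_k^2/(kT)\le K\nu\ell/T$. So a minimizer $s'$ of $\Delta_u$ over
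$T-\lfloor k/2\rfloor\le u\le T$ is a record with $T-s'\le k/2$ and
$\Delta_{s'}\le\Delta_s+K\nu\ell/T$.

Start from a minimizer in \eqref{eq:start}, which is a record, and repeat this step. After at most
$\log_2(\nu T)$ rounds we reach a record $s$ with $T-s\le2\ell/\nu$. It satisfies
\[
\Delta_s\le\frac{K\nu\ell\,(1+\log_2(\nu T))}{T}\le\gamma\nu^2,\qquad
\|\theta_T-\theta_s\|\le\frac{200\sqrt3\,\ell}{T}\le\gamma\nu,
\]
by \eqref{eq:record} and for $C$ large. Proposition~\ref{prop:gap} with $\theta=\theta_T$ and
$\theta'=\theta_s$ completes the proof. \qed

\subsection{Proof of the Adaptive Guarantee (Theorem~\ref{thm:adapt})}

Let $(b-1)m<t\le bm$. Then $\hat\theta_t$ was calibrated on the block
$I:=((b-2)m,(b-1)m]\subset[t-2m,t-1]$. The directions $v_j$ depend only on data before $I$, and we
condition on these data when considering $I$.

For a fixed set $U\subset\mathbb S^{d-1}$, the count $N(U):=|\{s\in I:X_s\in U\}|$ is a sum of
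independent indicators. Its mean is within $V_t(2m)\le0.01\lambda m$ of $mP_t(U)$. The multiplicative
Chernoff bounds give
\begin{align}
P_t(U)\ge\lambda&\implies
\mathbb P\big(N(U)<\kappa\big)\le e^{-(0.02)^2\lambda m/(2\cdot0.99)}\le\delta/(4J),\label{eq:ch1}\\
P_t(U)\le0.94\lambda&\implies
\mathbb P\big(N(U)\ge\kappa\big)\le e^{-(0.02)^2\lambda m/(3\cdot0.95)}\le\delta/(4J).\label{eq:ch2}
\end{align}

\paragraph*{Type I Error.}
Let $q^+_j$ satisfy $P_t(\ip{v_j}X<q_j^+)\le\lambda\le P_t(\ip{v_j}X\le q_j^+)$. If
$\err_{P_t}(v_j,q_j)>\lambda$, then $q_j>q_j^+$, so fewer than $\kappa$ scores in $I$ are at most
$q_j^+$. By \eqref{eq:ch1} and a union bound, all candidates have Type I error at most $\lambda$, except
with probability $\delta/4$.

\paragraph*{Margin.}
The claimed lower bounds are deterministic, so it suffices to prove the largest one. Fix the
corresponding $n\ge4m$, and choose $j$ with $n_j:=2^jm\in(n/8,n/4]$. Since $2m+2n_j\le n<t$, base $j$ has
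completed an epoch by step $(b-2)m$, and the last such epoch lies in $[t-n,t-1]$. Put
\[
\gamma:=\frac{K\,(\log(2e/\delta)+V_t(n))}{\nu n_j}.
\]
We show $r(\hat\theta_t)\ge r_\lambda(P_t)-2\cdot10^4\gamma$. If $\gamma>10^{-4}$ this is trivial, since
$r(\hat\theta_t)\ge-1$ and $r_\lambda\le1$.

Otherwise, apply Lemma~\ref{lem:sgd} to that epoch with $P=P_t$. Except with probability $\delta/2$, its
averaged output $(w,\rho)$ has gap at most $\gamma\nu^2$. By Proposition~\ref{prop:gap}, the threshold
$q^-:=(\rho-102\gamma\nu)/\|w\|$ then satisfies
\[
\err_{P_t}(v_j,q^-)\le0.94\lambda,\qquad
q^-\ge r_\lambda(P_t)-150\gamma-\frac{102\gamma}{0.18}\ge r_\lambda(P_t)-720\gamma .
\]
By \eqref{eq:ch2}, except with probability $\delta/4$, fewer than $\kappa$ scores in $I$ are below $q^-$.
In that case $r(\hat\theta_t)\ge q_j\ge q^-$. The three failure probabilities sum to $\delta$. \qed

\subsection{Proof of the Minimax Lower Bound (Proposition~\ref{prop:lb})}

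Let $k:=\lfloor1/(2\eps)\rfloor\ge\max\{3,1/(4\eps)\}$, and let $e_0,\ldots,e_k$ be orthonormal. For
$\sigma\in\{\pm1\}^k$, let $P_\sigma$ put mass $4\lambda/k$ on each point
$\frac35e_0+\frac45\sigma_ie_i$, and the remaining mass on $e_0$. The vector
$u=\frac35e_0+\frac4{5k}\sum_i\sigma_ie_i$ has $\ip ux\ge\|u\|^2$ on the support. So
$r_\lambda\ge r^*\ge\|u\|$, and
\[
(1-\eps)^2r_\lambda^2\ge\Big(1-\frac1k\Big)\cdot\frac9{25}\Big(1+\frac{16}{9k}\Big)>\frac9{25}.
\]
An $\eps$-good classifier thus has margin above $3/5$. Any classifier with such a margin has
$\ip w{\frac35e_0}<\rho$, and so rejects at least one of $\frac35e_0\pm\frac45e_i$ for every $i$.

Draw $\sigma$ uniformly. The expected number of samples other than $e_0$ is at most
$1/(32\eps)\le k/8$. By Markov's inequality, with probability at least $3/4$ more than $k/2$ of the
indices are unseen. Given the sample and the output, the unseen signs are independent and uniform. So if
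the output has margin above $3/5$, then with probability at least $1/2$ it rejects at least half of the
unseen support points, and these rejected points have total mass above $\lambda$. The failure probability
is therefore at least $3/8$ on average over $\sigma$, and hence for some $\sigma$. \qed

\subsection{Proof of the Hardness of a Better Confidence Term (Theorem~\ref{thm:hard})}

We use Theorem 1.1 of \citet{feldman12}: for every constant $\alpha>0$, given labeled examples from the
Boolean hypercube such that some monomial agrees with a $1-\alpha$ fraction of them, it is NP-hard to
find a halfspace which agrees with a $1/2+\alpha$ fraction.

Take $\alpha=1/20$, and let $(\xi_i,b_i)\in\{\pm1\}^k\times\{\pm1\}$, $i\le N$, be such an instance. We
use the learner to find a halfspace with agreement at least $2/3$ in randomized polynomial time.

\paragraph*{Encoding the Instance.}
Let $D:=(k+1)^2\ge4$ and $z_i:=b_i(\xi_i,1,\ldots,1)/(k+1)\in\mathbb S^{D-1}$. A monomial with $j$
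literals is the sign of the sum of its $\pm1$-valued literals minus $(j-1)$. This affine form has
absolute value at least $1$ on the cube, and its coefficient vector has norm at most $k+1$. (An
unsatisfiable monomial is represented by the constant $-1$.) Hence there is a unit vector
$y\in\mathbb R^D$, unknown to us, such that
\begin{equation}\label{eq:planted}
\ip y{z_i}\ge1/D\quad\text{for all but at most $N/20$ indices $i$}.
\end{equation}
Conversely, any $y'\in\mathbb R^D$ defines a halfspace which is correct on each example with
$\ip{y'}{z_i}>0$.

Set $d:=D+1$ and, for an integer $q$,
\[
a:=\frac{q^2-1}{q^2+1},\qquad \tau:=\frac{2q}{q^2+1},\qquad \eps:=\frac{\tau^2}{4D^2},
\]
so that $a^2+\tau^2=1$. Take $q$ to be a constant power of $D$, depending on $\eta$ and $B$, which is
large enough that $\tau\le1/(10D)$ and $25D^3d^B\eps^\eta\le1/4$. In particular $a\ge0.99$. Take $\delta$
to be the largest power of $1/2$ with $\log(1/\delta)\ge4(25D^3(d/\eps)^B+1)$. Then $1/\eps$,
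$1/\lambda$, $\log(1/\delta)$ and $n$ are all polynomial in $D$.

For $\beta\in[-\frac12,\frac12]^D$, let $P_\beta$ be the distribution on rational points of
$\mathbb S^{d-1}$ with
\begin{itemize}
\item mass $3\lambda/N$ on each \emph{example point} $x_i:=(a,\tau z_i)$, counted with multiplicity;
\item mass $\frac{\lambda}{8D}(1\pm\beta_j)$ on each \emph{anchor} $(\frac35,\pm\frac45e_j)$, for $j\le D$;
\item the remaining mass $1-13\lambda/4>0$ on the \emph{pole} $(1,0)$.
\end{itemize}
All first coordinates are at least $3/5$, so Assumption~\ref{ass} holds. The reduction runs the learner
on samples from $P_0$, which is explicit.

\paragraph*{Planting the Solution in the Population Minimizer.}
We claim that there is a $\beta$ with
\begin{equation}\label{eq:claim}
\|\beta\|\le5D\tau\le\tfrac12\qquad\text{and}\qquad r_\lambda(P_\beta)\ge\sqrt{a^2+4\eps}.
\end{equation}
Let $\zeta:=\tau y/(aD)$ and $u:=(1,\zeta)$, and call $\ip ux$ the score of $x$. Define
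\[
\sigma_0:=a+\frac{\tau^2}{aD^2}=a\|u\|^2,\qquad \sigma_1:=a+\frac{\tau^2}{aD}.
\]
We have $\sigma_1<1$, because $1-a\ge\tau^2/2$ and $aD>2$. Every example point has score at most
$\sigma_1$, and those in \eqref{eq:planted} have score at least $\sigma_0$. The anchors have scores at
most $0.61<\sigma_0$, and the pole has score $1$.

For $\sigma\in[0,1]$, let $G(\sigma)$ be the mass of the example points with score at most $\sigma$, and
let
\[
M(\sigma):=\lambda\cdot\frac{3/4-3\sigma/20}{1+a\sigma}\in[0.3\lambda,\,0.75\lambda].
\]
For $\sigma<\sigma_0$ we have $G(\sigma)\le0.15\lambda<M(\sigma)$, while
$G(\sigma_1)=3\lambda>M(\sigma_1)$. As $G$ is right-continuous and $M$ is continuous, there is a least
$\sigma$ with $G(\sigma)\ge M(\sigma)$. Fix it and write $M=M(\sigma)$. Then
$\sigma\in[\sigma_0,\sigma_1]$ and $G(\sigma-)\le M\le G(\sigma)$.

Define $\chi(x)=1$ for scores below $\sigma$ and $\chi(x)=0$ for scores above $\sigma$. On ties, let
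$\chi$ be a constant in $[0,1]$ chosen so that $\frac{3\lambda}N\sum_i\chi(x_i)=M$. Note that $\chi=1$ on
the anchors and $\chi=0$ at the pole. Let $c:=3\lambda/20+aM\le0.9\lambda$, and define $\beta$ by
\[
\frac{\lambda}{5D}\,\beta:=c\,\zeta-\frac{3\lambda\tau}{N}\sum_i\chi(x_i)z_i .
\]
The right side has norm at most $0.9\lambda\tau/(aD)+\tau M\le\lambda\tau$, so $\|\beta\|\le5D\tau$.

Under $P_\beta$, the anchors have total mass $\lambda/4$ and contribute
$(\frac{3\lambda}{20},\frac{\lambda}{5D}\beta)$ to $\E[\chi(X)X]$. By the definitions of $c$, $\beta$ and
$M$,
\[
\E[\chi(X)X]=c\,u,\qquad \lambda-\E[\chi(X)]=\tfrac34\lambda-M=c\,\sigma .
\]
At $\theta=(cu,c\sigma)$, the vector $\chi(x)(-x,1)$ is a subgradient of the hinge loss of $x$. So
\[
\theta-(0,\lambda)+\E[\chi(X)(-X,1)]=0
\]
is a subgradient of $F_\lambda$, and $\theta$ is the population minimizer for $P_\beta$. Its margin is
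$\sigma/\|u\|\ge a\|u\|=\sqrt{a^2+4\eps}$, which proves \eqref{eq:claim}.

\paragraph*{Decoding a Good Classifier.}
Let $(w,\rho)$ be $\eps$-good for $P_\beta$, and write $w=(w^0,y')\in\mathbb R\times\mathbb R^D$. Since
$a^2+4\eps\le1$, we have $(1-\eps)^2(a^2+4\eps)\ge a^2+2\eps$. By \eqref{eq:claim}, it follows that
$\rho>a\|w\|\ge aw^0$. If $x_i$ is accepted, then $aw^0+\tau\ip{y'}{z_i}\ge\rho$, and so
$\ip{y'}{z_i}>0$. The Type I error is at most $\lambda$, so at most $N/3$ example points are rejected.
Thus $y'$ gives a halfspace with agreement at least $2/3$.

\paragraph*{Changing the Measure.}
The distributions $P_0$ and $P_\beta$ differ only on the anchors. Using $-\log(1-x)\le2x$ on $[0,1/4]$,
\[
\KL(P_0\,\|\,P_\beta)=-\frac{\lambda}{8D}\sum_{j=1}^D\log(1-\beta_j^2)\le\frac{\lambda\|\beta\|^2}{4D}
\le25\lambda D^3\eps .
\]
Let $p_0$ and $p_\beta$ be the probabilities that the learner's output is not $\eps$-good \emph{for
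$P_\beta$}, when its samples come from $P_0$ and from $P_\beta$ respectively. By hypothesis
$p_\beta\le\delta$. The divergence between Bernoulli laws with means $p_0$ and $p_\beta$ is at least
$p_0\log(1/\delta)-\log2$. The data processing inequality and \eqref{eq:budget} now give
\[
p_0\le\frac{n\,\KL(P_0\|P_\beta)+\log2}{\log(1/\delta)}
\le25D^3d^B\eps^\eta+\frac{25D^3(d/\eps)^B+1}{\log(1/\delta)}\le\frac12 .
\]
So, when run on $P_0$, the learner yields a halfspace with agreement at least $2/3>1/2+\alpha$ with
probability at least $1/2$. The rational weights of $P_0$ can be sampled in polynomial time up to
exponentially small error. Agreement can be checked, so repetition amplifies the success probability.
Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. \qed

\section{Auxiliary Lemmas for Proofs}\label{app:aux}

Run Algorithm~\ref{alg:sonar} with $0<\nu\le9/8$ on independent data $X_t\sim P_t$, and let $\cF_t$ be
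generated by $X_1,\ldots,X_t$. Fix an integer $s\ge0$ and an $\cF_s$-measurable comparator
$\theta=(w,\rho)$ with $\|\theta\|\le2\nu$. Set $E_s:=0$ and, for $t>s$,
\[
E_t:=\sum_{u=s+1}^t(Y_u-\theta),\qquad g_t:=-\E\big[\ip{E_{t-1}}{Y_t-\theta}\,\big|\,\cF_{t-1}\big].
\]

\begin{lemma}\label{lem:drift}
Let $F^{(t)}$ be the objective \eqref{eq:obj} for the distribution $P_t$. Whenever
$E_{t-1}=(t-1)(\theta_{t-1}-\theta)$,
\[
g_t\ge(t-1)\Big(F^{(t)}(\theta_{t-1})-F^{(t)}(\theta)-\tfrac12\|\theta_{t-1}-\theta\|^2\Big).
\]
\end{lemma}

\begin{proof}
For $\theta'=(w',\rho')$, let $h(\theta'):=-\nu\rho'+(\rho'-\ip{w'}{X_t})_+$. Then
\[
-\ip{\theta'}{Y_t}=-\nu\rho'+Z_t(\rho'-\ip{w'}{X_t})\le h(\theta'),
\]
with equality at $\theta'=\theta_{t-1}$. So $-\ip{\theta_{t-1}-\theta}{Y_t}\ge h(\theta_{t-1})-h(\theta)$.
Add to this the identity
\[
\ip{\theta_{t-1}-\theta}{\theta}=\tfrac12\|\theta_{t-1}\|^2-\tfrac12\|\theta\|^2-\tfrac12\|\theta_{t-1}-\theta\|^2,
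\]
multiply by $t-1$, and take conditional expectations.
\end{proof}

\begin{lemma}\label{lem:conf}
Fix an integer $k\ge1$ and a real $\ell\ge1$, and let $R_k:=200\sqrt{\ell(\nu k+\ell)}$. With probability
at least $1-e^{-\ell}$, every $t\in\{s+1,\ldots,s+k\}$ with $\max_{s\le u<t}\|E_u\|\le R_k$ satisfies
\[
\|E_t\|^2+2\sum_{u=s+1}^tg_u\le R_k^2/2 .
\]
\end{lemma}

\begin{proof}
Write $R=R_k$, and note that $1\le\ell\le R/200$. We have $Y_u=(0,\nu)+Z_u(X_u,-1)$. Define
\[
\xi_u:=Z_u\ip{E_{u-1}}{(X_u,-1)}\cdot\mathbf 1\{\|E_{u-1}\|\le R\},\qquad
M_t:=\sum_{u=s+1}^t\big(\xi_u-\E[\xi_u\mid\cF_{u-1}]\big).
\]
Then $|\xi_u|\le\sqrt2RZ_u$, so $\mu:=8\ell/R^2$ satisfies $|\mu\xi_u|\le1/2$. Since $e^{x-x^2}\le1+x$
for $|x|\le1/2$,
\[
\E\big[e^{\mu\xi_u-\mu^2\xi_u^2}\,\big|\,\cF_{u-1}\big]\le1+\mu\E[\xi_u\mid\cF_{u-1}]
\le e^{\mu\E[\xi_u\mid\cF_{u-1}]}.
\]
Thus $\exp(\mu M_t-\mu^2\sum_{u=s+1}^t\xi_u^2)$ is a nonnegative supermartingale which starts at $1$. Let
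$N_t:=\sum_{u=s+1}^tZ_u$. By Ville's inequality, with probability at least $1-e^{-\ell}$, for all $t$,
\begin{equation}\label{eq:mart}
M_t\le\mu\sum_{u=s+1}^t\xi_u^2+\frac\ell\mu\le16\ell N_t+\frac{R^2}8 .
\end{equation}

Now let $t$ be as in the statement, so that all the indicators in $M_t$ equal $1$. Expanding the square,
\[
\|E_t\|^2+2\sum_{u=s+1}^tg_u=\sum_{u=s+1}^t\|Y_u-\theta\|^2+2M_t .
\]
Here $\|Y_u-\theta\|^2\le4Z_u+2(3\nu)^2\le4Z_u+21\nu$. By \eqref{eq:mart}, the right side is therefore at
most $36\ell N_t+21\nu k+R^2/4$.

It remains to count the alarms. The last coordinate of $E_{t-1}$ equals $(t-1-s)(\nu-\rho)-N_{t-1}$, and
it is at least $-R$. Hence $N_t\le3\nu k+R+1$, and the right side is at most
\[
129\,\ell\nu k+36\,\ell(R+1)+\frac{R^2}4\le(0.004+0.181+0.25)R^2\le\frac{R^2}2 .\qedhere
\]
\end{proof}

\end{document}
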